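\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}

\title{Proximal Gradient without Line Search for Locally Smooth Nonconvex Optimization: A Method and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex composite problems, adaptive step sizes make the proximal gradient method converge without line search whenever the gradient is locally Lipschitz. We determine how far this extends to nonconvex problems. In full generality it fails: every step size rule, even a randomized one, can be kept away from stationarity by a smooth coercive function. However, a bound on the growth of the \emph{lower} curvature alone restores it. We give a single-loop rule, AnchorPG, that uses one gradient and one proximal step per iteration, never discards an iterate, and needs no growth condition on the upper curvature and no boundedness assumption. On $l$-weakly convex problems with initial gap $\Delta$, the leading term of its complexity is $\CO(L(\Delta+\delta_0+lD^2)\ve^{-2})$. Here $\delta_0$ and $D$ are arbitrary inputs, and $L$ is a Lipschitz constant near one sublevel set only, as for backtracking. A lower bound shows that the term $lD^2$ is unavoidable for deterministic rules. The resulting trade-off is tight when $l$ is of the order of $L$.
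\end{abstract}

\section{Introduction}

This paper concerns problems of the form
\begin{equation}\label{problem}
\min_{x\in\BR^n}F(x):=f(x)+h(x),
\end{equation}
with $f$ differentiable, $h$ proper, closed and convex, and $F_*:=\inf F>-\infty$. We solve them by the iteration
\begin{equation}\label{pg}
x_{k+1}=\prox_{\lambda_kh}\big(x_k-\lambda_k\nabla f(x_k)\big).
\end{equation}
Let $\Delta=F(x_0)-F_*$. Backtracking finds an $\ve$-stationary point with $\CO(L\Delta\ve^{-2})$ evaluations, plus a logarithmic term for the initial guess \cite{nesterov}. Since it discards every step that goes too far, it only needs $L$ to bound the curvature near the initial sublevel set.

By a \emph{step size rule} we mean an instance of \eqref{pg} in which $\lambda_k>0$ depends on $f$ only through the values of $f$ and $\nabla f$ at $x_0,\dots,x_k$. Such a method has no trial points and never resets its iterate. If a step is too long, it must continue from the landing point, where the objective and the curvature may be arbitrarily large.

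Malitsky and Mishchenko \cite{mm20} showed that for convex $f$ a step size rule can nevertheless converge under local Lipschitz continuity of $\nabla f$; see \cite{mm24,latafat} for composite problems. They left the nonconvex case open. We ask whether a step size rule can converge on locally smooth nonconvex problems, and whether it can match the complexity of backtracking.

\subsection{Existing line-search-free methods for nonconvex optimization}

Ye, Ma, Yang and Zhou \cite{ye} proposed AdaPGNC, which estimates the upper curvature $L$ and the lower curvature $l$ from consecutive iterates. It limits step size growth by a sequence $\{\rho_k\}$ with finite sum $P$. For globally $L$-smooth $f$ they prove an $\CO(\ve^{-2})$ bound, whose constant contains the factor $e^{3P/2}$. They note that their theory does not cover nonnegative matrix factorization, and they ask for a dynamic way to choose $\{\rho_k\}$.

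The AC-PG method of Lan, Li and Xu \cite{acpg} uses nonincreasing step sizes on a domain of diameter $R$. It needs $\CO(LR\ve^{-1}+LlR^2\ve^{-2})$ iterations, up to an additive logarithm. Yagishita and Ito \cite{yi} removed the bounded domain. Their AC-PGM needs $\CO((L\Delta+L^2D^2)\ve^{-2})$ iterations, where $D$ is the length of the longest unsuccessful step and $L$ is a global upper curvature. Further adaptive methods appear in \cite{lhz,wy,mt,oyh}. To our knowledge, the $\CO(\ve^{-2})$ guarantees in this line all assume a global bound or growth law for the upper curvature, or bounded iterates.

Without such assumptions, normalized subgradient steps are stable on weakly convex problems, but the usual analysis gives $\CO(\ve^{-4})$ for the gradient of the Moreau envelope \cite{dd,lzzs}. Divergent examples for particular rules on locally smooth functions are given in \cite{pb,vp}. Accelerated methods that adapt to both curvatures \cite{loz,kuruzov} are not of the form \eqref{pg}.

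\subsection{Summary of contributions}

\begin{itemize}
\item \emph{Convergence.} For any prescribed growth of the lower curvature, AnchorPG converges on all locally smooth problems that obey it (Theorem~\ref{thm:global}). One choice of inputs covers all weakly convex functions and all functions whose Hessian grows polynomially. The latter include the four nonconvex test problems of \cite{ye}.
\item \emph{Complexity.} The bound of Theorem~\ref{thm:rate} involves the upper curvature near one sublevel set only, although the iterates may leave that set by a wide margin. By comparison, the convex guarantees of \cite{mm20,mm24,latafat} use a Lipschitz constant on a set containing all the iterates. If a bound on $l$ is known, we recover the backtracking bound without knowing $L$ (Corollary~\ref{cor}).
\item \emph{Limits.} No rule works for all smooth coercive functions (Theorem~\ref{thm:imp}). If $l$ is unknown, no deterministic rule matches backtracking even on globally smooth functions. AnchorPG attains the best possible trade-off there (Theorem~\ref{thm:trade} and Remark~\ref{rem:tight}).
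\end{itemize}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\caption{Guarantees for $l$-weakly convex $f$. Only the $\ve^{-2}$ term is shown.}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Line search & $L$ needed on & Step size growth & Complexity\\\hline
Backtracking & yes & near a sublevel set & unbounded & $L\Delta\ve^{-2}$\\\hline
AC-PG \cite{acpg} & no & bounded domain & none & $LlR^2\ve^{-2}$\\\hline
AC-PGM \cite{yi} & no & whole domain & none & $L(\Delta+LD^2)\ve^{-2}$\\\hline
AdaPGNC \cite{ye} & no & $\BR^n$ & factor $e^{P/2}$ & $\propto e^{3P/2}\ve^{-2}$\\\hline
\textbf{AnchorPG} & no & near a sublevel set & unbounded & $L(\Delta+\delta_0+lD^2)\ve^{-2}$\\\hline
\end{tabular}
\end{table}

\subsection{Notation and organization}

We write $B(y,r)$ for the closed Euclidean ball, $[t]_+=\max\{t,0\}$, $\log_+t=[\log_2t]_+$, and $c/0=\infty$ for $c>0$. The letter $C$ denotes absolute constants. Iteration \eqref{pg} provides the subgradient
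\begin{equation}\label{sub}
u_{k+1}:=(x_k-x_{k+1})/\lambda_k-\nabla f(x_k)\in\partial h(x_{k+1}).
\end{equation}
We put $v_k=\nabla f(x_k)+u_k$ and call $x_k$ \emph{$\ve$-stationary} if $\|v_k\|\le\ve$. As in \cite{ye}, we let $L_k=\|\nabla f(x_k)-\nabla f(x_{k-1})\|/\|x_k-x_{k-1}\|$.

Section~\ref{sec:alg} describes the method and Section~\ref{sec:ana} analyzes it. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{The proposed algorithm: AnchorPG}\label{sec:alg}

The method takes a continuous function $r:\BR^n\to(0,\infty)$, which limits the step length. Let $l(y)$ be the lower curvature of $f$ on $B(y,r(y))$, that is, the least $l\ge0$ such that
\begin{equation}\label{lower}
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\tfrac l2\|z-x\|^2\qquad\text{for all }x,z\in B(y,r(y)).
\end{equation}

\begin{assumption}\label{ass}
(i) $h$ is proper, closed and convex, and $F_*>-\infty$. (ii) $\nabla f$ is locally Lipschitz. (iii) There is $\mu<\infty$ with $l(y)\,r(y)\le\mu$ for all $y$.
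\end{assumption}

The method does not know $\mu$. If $f$ is $l$-weakly convex, a constant $r\equiv D$ gives $\mu=lD$. The choice $r(y)=e^{-\|y\|}$ covers every $f$ whose lower curvature on $B(y,1)$ is $\CO(e^{\|y\|})$. Any other prescribed growth is handled in the same way. If $f$ is convex, we also allow $r\equiv\infty$ and $D_0=\infty$ below, with $\mu=0$ and $0\cdot\infty=0$.

Some iterations are declared \emph{regular}. A regular step $k$ \emph{passes} if
\begin{equation}\label{test}
F(x_{k+1})\le F(x_k)-\frac{\|x_{k+1}-x_k\|^2}{2\lambda_k}
\quad\text{and}\quad
\lambda_k\|\nabla f(x_{k+1})-\nabla f(x_k)\|\le\|x_{k+1}-x_k\|,
\end{equation}
and \emph{fails} otherwise. We set $t_k=1/L_k$ if step $k-1$ was a regular step that passed, and $t_k=\infty$ otherwise.

The point $x_{k+1}$ is kept even when the step fails. In that case the following step sizes steer the iterates back toward the last regular iterate $y$, which we call the \emph{anchor}. Let $u$ be the subgradient of $h$ at the anchor, and let $p$ be the value of $\lambda_k\|v_k\|^2$ there. Define
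\begin{equation}\label{aux}
\begin{gathered}
g_i=\nabla f(x_i)+u,\qquad a_i=\langle g_i,x_i-y\rangle,\qquad e_i=\langle u_i-u,x_i-y\rangle\ge0,\\
\theta_i=\max\{p,-a_i\},\qquad P_i=\|x_{i-1}-y\|^2-\|x_i-y\|^2 .
\end{gathered}
\end{equation}

\begin{algorithm}[H]
\caption{\textbf{Anchor}ed \textbf{P}roximal \textbf{G}radient method (AnchorPG)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $u_0\in\partial h(x_0)$, $\delta=\delta_0>0$, $D=D_0>0$, and $r$. Set $m=0$. Index $0$ is regular.
\FOR{$k=0,1,2,\dots$}
\IF{$k$ is regular}
\STATE Stop if $v_k=0$. Otherwise $\lambda_k=\min\big\{t_k,\ \delta/\|v_k\|^2,\ \min\{D,r(x_k)\}/\|v_k\|\big\}$
\STATE Set the anchor $(y,u,p)=(x_k,u_k,\lambda_k\|v_k\|^2)$
\ELSIF{$a_k>p$}
\STATE $\lambda_k=a_k/\|g_k\|^2$ \hfill(projection step)
\ELSE
\STATE $\lambda_k=\min\{P_k/(6\theta_k),\ \theta_k/\|g_k\|^2\}$ \hfill(probing step)
\ENDIF
\STATE Compute $x_{k+1}$ and $u_{k+1}$ from \eqref{pg} and \eqref{sub}
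\IF{$k$ is regular and \eqref{test} holds}
\STATE Declare $k+1$ regular
\STATE If $\|v_{k+1}\|\ge\|v_k\|/2$, call the step \emph{productive} and set $m\leftarrow m+1$
\STATE If it is productive and $4m\ge k+1$, set $\delta\leftarrow\delta+(F(x_k)-F(x_{k+1}))/32$
\ELSIF{$\max\{a_k,a_{k+1}\}\le p$ and $e_{k+1}\le5\theta_k$}
\STATE Declare $k+1$ regular and set $\delta\leftarrow p/2$
\STATE If $F(x_{k+1})>F(y)+6p$, set $D\leftarrow D/2$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A valid start is $x_0=\prox_h(z)$ and $u_0=z-x_0$, for any $z$. When $h\equiv0$, a projection step moves to the point of the negative gradient ray that is nearest to the anchor. A probing step spends part of the progress of the previous step, so that the proximal map can bring $h$ down as well.

\medskip
\noindent\textbf{Comparison with AdaPGNC.} Regular steps keep the estimate $1/L_k$ of \cite{ye}. The summable sequence is replaced by the allowance $\delta$, which is earned from observed decrease and can grow geometrically without an a priori limit. The condition $4m\ge k+1$ suspends this growth when too much time has gone into recovering from failures.

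Several ingredients are classical. Steps of the form $\delta/\|v_k\|^2$ with an adjustable $\delta$ come from \cite{polyak,gk}. Keeping a reference point during nonmonotone steps is the watchdog technique \cite{watchdog}, which, however, resets the iterate to that point. The small-ball argument in Lemma~\ref{lem:return} adapts one used for normalized subgradient methods on convex functions; see \cite{grimmer}.

\section{Convergence analysis}\label{sec:ana}

Assumption~\ref{ass} is in force throughout this section. We write $\delta_k$ and $D_k$ for the values of $\delta$ and $D$ at the start of iteration $k$.

\subsection{Preliminaries}

Fix a regular index $k$ with $v_k\ne0$, and let $y=x_k$ and $l=l(y)$. Put
\[
d=\lambda_k\|v_k\|,\qquad p=\lambda_k\|v_k\|^2=d\|v_k\|=d^2/\lambda_k,\qquad q=p+ld^2 .
\]
By the step size rule,
\begin{equation}\label{basic}
p\le\delta_k,\qquad d\le\min\{D_k,r(y)\},\qquad ld\le\mu,\qquad ld^2\le\mu D_k .
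\end{equation}
We call $L>0$ \emph{admissible at $k$} if $L\ge l$ and
\begin{equation}\label{adm}
\|\nabla f(z)-\nabla f(y)\|\le L\|z-y\|\qquad\text{whenever }\|z-y\|\le\min\{d,\sqrt{q/L}\}.
\end{equation}
Such an $L$ exists by local Lipschitz continuity.

As long as $y$ is the anchor, \eqref{sub} gives $x_{i+1}-y+\lambda_i(u_{i+1}-u)=x_i-y-\lambda_ig_i$. Taking squared norms, we obtain
\begin{equation}\label{id}
\|x_{i+1}-y\|^2+2\lambda_ie_{i+1}+\lambda_i^2\|u_{i+1}-u\|^2=\|x_i-y\|^2-2\lambda_ia_i+\lambda_i^2\|g_i\|^2 .
\end{equation}

\begin{lemma}[regular steps]\label{lem:reg}
Let $L$ be admissible at $k$, and let $s=x_{k+1}-x_k$.
\begin{itemize}
\item[(i)] We have $\|s\|\le d$ and $e_{k+1}\le p/2$.
\item[(ii)] If $\lambda_k\le1/L$, the step passes.
\item[(iii)] If the step passes, then $\|v_{k+1}\|\le2\|s\|/\lambda_k\le2\|v_k\|$. If also $s\neq0$, then $t_{k+1}\ge1/L$.
\end{itemize}
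\end{lemma}

\begin{proof}
For $i=k$ the right side of \eqref{id} equals $d^2$, which gives (i).

If $\lambda_k\le1/L$, then $d^2=\lambda_kp\le q/L$, so \eqref{adm} holds on the segment from $x_k$ to $x_{k+1}$. This gives the second condition in \eqref{test}. Together with the convexity of $h$, it also gives
\[
F(x_{k+1})-F(x_k)\le\langle\nabla f(x_k)+u_{k+1},s\rangle+\tfrac L2\|s\|^2=-\big(\tfrac1{\lambda_k}-\tfrac L2\big)\|s\|^2 .
\]
This proves (ii).

The first claim of (iii) follows from $v_{k+1}=-s/\lambda_k+\nabla f(x_{k+1})-\nabla f(x_k)$. For the second, if $\lambda_k\le1/L$ then $L_{k+1}\le L$ by \eqref{adm}. Otherwise $L_{k+1}\le1/\lambda_k<L$ by \eqref{test}.
\end{proof}

The next lemma is the core of the paper. It bounds the time needed to recover from a failed step without using the upper curvature at any of the points visited during the recovery.

\begin{lemma}[return to the anchor]\label{lem:return}
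Let $L$ be admissible at $k$, and suppose that step $k$ fails. Put
\[
K=L\lambda_k(1+l\lambda_k)=Lq/\|v_k\|^2 .
\]
Then $K>1$, the following step sizes are well defined and positive, and the next regular index $k'$ satisfies
\[
k'-k\le1+128K,\qquad\|x_{k'}-y\|\le d,\qquad F(x_{k'})\le F(y)+6q,\qquad\|v_{k'}\|\le200K^2\|v_k\| .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:reg}(ii) gives $\lambda_k>1/L$, so $K\ge L\lambda_k>1$ and $q/p=1+l\lambda_k\le K$. Let
\[
\rho=\sqrt{\frac{q}{2L}},\qquad P_*=\frac{p^2}{32Lq}=\frac{d^2}{32K}.
\]
Since $q=d^2(1/\lambda_k+l)\le2Ld^2$, we have $\rho\le d$.

\emph{Step 1: a gradient bound.} We claim that if $\|x_i-y\|\le d$, then
\begin{equation}\label{key}
\max\{a_i,p\}^2\ge P_*\|g_i\|^2\qquad\text{and}\qquad\theta_i\le q .
\end{equation}
For the first claim we may assume $g_i\ne0$. Let $\phi=f+\langle u,\cdot\rangle$ and $z=y+\rho g_i/\|g_i\|$. Note that $\nabla\phi(y)=v_k$, $\nabla\phi(x_i)=g_i$ and $\|z-x_i\|\le2d$. Applying \eqref{lower} twice and \eqref{adm} once, we get
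\[
\phi(z)\ge\phi(x_i)+\rho\|g_i\|-a_i-2ld^2,\qquad
\phi(x_i)\ge\phi(y)-p-\tfrac12ld^2,\qquad
\phi(z)\le\phi(y)+p+\tfrac q4 .
\]
Hence $\rho\|g_i\|\le a_i+3q\le4(q/p)\max\{a_i,p\}$, which is the first claim. For the second, \eqref{lower} gives $\langle g_i-v_k,x_i-y\rangle\ge-ld^2$, and so $-a_i\le ld^2+p=q$.

\emph{Step 2: progress.} We show by induction on the nonregular indices $i=k+1,k+2,\dots$ that the right side of \eqref{id} is at most $d^2$, and that
\begin{itemize}
\item[(a)] a projection step $i$ has $P_{i+1}\ge P_*$;
\item[(b)] a probing step $i$ has $i\ge k+2$, $\ P_i\ge P_*$, $\ \lambda_i\ge P_*/(6\theta_i)$ and $P_{i+1}\ge-P_i/2$.
\end{itemize}
By Lemma~\ref{lem:reg}(i) and the induction hypothesis, $x_k,\dots,x_i\in B(y,d)$, so \eqref{key} applies. For a projection step, the right side of \eqref{id} is $\|x_i-y\|^2-a_i^2/\|g_i\|^2\le\|x_i-y\|^2-P_*$. This proves (a) and the bound $d^2$.

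Now let $i$ be a probing step. Then $a_i\le p$ and $i$ was not declared regular, which leaves two cases. If $a_{i-1}>p$, then $i-1>k$ because $a_k=0$, and (a) gives $P_i\ge P_*$. Otherwise $a_{i-1}\le p$ and $e_i>5\theta_{i-1}$. Then $i-1>k$ by Lemma~\ref{lem:reg}(i), so $i-1$ was a probing step, and \eqref{id} gives
\[
P_i\ge\lambda_{i-1}\big(2e_i+2a_{i-1}-\lambda_{i-1}\|g_{i-1}\|^2\big)\ge7\lambda_{i-1}\theta_{i-1}\ge P_* .
\]
In both cases, $P_i\ge P_*$ and \eqref{key} yield $\lambda_i\ge P_*/(6\theta_i)$. The right side of \eqref{id} is at most
\[
\|x_i-y\|^2+3\lambda_i\theta_i\le\|x_i-y\|^2+P_i/2\le\|x_{i-1}-y\|^2\le d^2 .
\]
This completes the induction.

\emph{Step 3: duration.} Consider the first $T$ nonregular steps, and call step $i$ good if $P_{i+1}\ge P_*$. By (a) and (b), each of the other steps directly follows a good one and undoes at most half of its progress. So at least $T/2$ steps are good, and the squared distance to $y$ falls by at least $TP_*/4$ in total. It starts at no more than $d^2$, so $T\le4d^2/P_*=128K$.

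\emph{Step 4: the final point.} By \eqref{lower}, the convexity of $h$, and the condition under which $k'$ is declared regular,
\[
F(x_{k'})-F(y)\le a_{k'}+e_{k'}+\tfrac12ld^2\le p+5q+\tfrac12ld^2\le6q .
\]
Next, $v_{k'}=g_{k'}+(u_{k'}-u)$. From \eqref{key}, $\|g_{k'}\|\le p/\sqrt{P_*}=\sqrt{32K}\,\|v_k\|$. From \eqref{id}, $\|u_{k'}-u\|\le d/\lambda_{k'-1}$, which equals $\|v_k\|$ if $k'=k+1$. Otherwise $k'-1$ is a probing step, because $a_{k'-1}\le p$, and
\[
d/\lambda_{k'-1}\le6qd/P_*=192K(q/p)\|v_k\|\le192K^2\|v_k\| .
\]
Adding the two estimates proves the last claim.
\end{proof}

At regular indices we use the Lyapunov function
\begin{equation}\label{lyap}
V_k:=F(x_k)-F_*+16\delta_k+12\mu D_k .
\end{equation}

\begin{proposition}\label{prop}
Let $k<k'$ be consecutive regular indices, and let $p_k=\lambda_k\|v_k\|^2$. Then
\[
V_k-V_{k'}\ \ge\ \begin{cases}
\|x_{k'}-x_k\|^2/(4\lambda_k)\ \ge\ \|v_{k'}\|\,\|x_{k'}-x_k\|/8&\text{if step $k$ passes},\\
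p_k\ \ge\ \|v_k\|\,\|x_{k'}-x_k\|&\text{if step $k$ fails}.
\end{cases}
\]
A productive step lowers $F$ by at least $p_k/32$ and $V$ by at least $p_k/64$.
\end{proposition}

\begin{proof}
If the step passes, then $16\delta$ rises by at most half of the decrease of $F$. The first case thus follows from \eqref{test} and Lemma~\ref{lem:reg}(iii). If the step is productive, the same lemma gives $\|x_{k+1}-x_k\|\ge\lambda_k\|v_k\|/4$, which yields the last claim.

If the step fails, then $16\delta$ falls by $16(\delta_k-p_k/2)\ge8p_k$. Either $F$ rises by at most $6p_k$, or $D$ is halved. In the latter case $F$ rises by at most $6p_k+6\mu D_k$, by Lemma~\ref{lem:return} and \eqref{basic}, while $12\mu D$ falls by $6\mu D_k$. So $V$ falls by at least $2p_k$ in both cases. Finally, $\|x_{k'}-x_k\|\le p_k/\|v_k\|$ by Lemma~\ref{lem:return}.
\end{proof}

\subsection{Convergence analysis for the nonconvex setting}

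The main case of the next theorem is $k_0=0$. Later starting indices show that the method also benefits from smaller curvature on lower sublevel sets.

\begin{theorem}\label{thm:rate}
Let $k_0$ be a regular index and $V=V_{k_0}$. All regular iterates from $k_0$ on lie in the set $\{F\le F_*+V\}$. Suppose that $L>0$ and $\underline r\in(0,D_{k_0}]$ are such that each of these iterates $y$ satisfies $l(y)\le L$, $r(y)\ge\underline r$, and
\begin{equation}\label{local}
\|\nabla f(z)-\nabla f(y)\|\le L\|z-y\|\qquad\text{whenever }\|z-y\|\le\min\{r(y),\sqrt{V/L}\}.
\end{equation}
Then for every $\ve>0$ there is a regular index $k\in[k_0,CM]$ with $\|v_k\|\le\ve$, where
\[
M=\frac{LV}{\ve^2}+\frac{V}{\underline r\,\ve}+\log_+\frac{\|v_{k_0}\|}{\ve}+\log_+\frac{\ve^2}{L\delta_{k_0}}+k_0+1 .
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop}. By \eqref{basic} and \eqref{lyap}, we have $q\le V$ at every regular $k\ge k_0$, so $L$ is admissible there.

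We may assume $\|v_{k_0}\|>\ve$. Let $N$ be any regular index such that $\|v_k\|>\ve$ for all regular $k\in[k_0,N]$. A failed step in this range has $K\le LV/\ve^2$. In particular, the next regular index after $N$ is at most $N+CM$. It therefore suffices to prove $N\le CM$.

\emph{Step 1: there are at most $CM$ productive steps before $N$.} A failed step in $[k_0,N)$ has $\lambda_k>1/L$, hence $p_k>\ve^2/L$ and $D_k\ge\lambda_k\|v_k\|>\ve/L$. Only failures reduce $\delta$ and $D$. So $D_k\ge\min\{\underline r,\ve/(2L)\}$ throughout, and $\delta_k\ge\ve^2/(2L)$ after the first failure. Moreover, $t_k\ge1/L$ for $k>k_0$ by Lemma~\ref{lem:reg}(iii). Thus every regular step $k\in(k_0,N)$ is of one of two kinds:
\begin{itemize}
\item[(A)] it has $p_k\ge\min\{\ve^2/(2L),\ \underline r\,\ve\}$;
\item[(B)] it precedes the first failure and has $p_k=\delta_k<\ve^2/(2L)$.
\end{itemize}
By Proposition~\ref{prop}, at most $CM$ productive steps are of kind (A).

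For kind (B), note that a productive step at most doubles $\|v\|$, while any other passed step at least halves it. Suppose that steps $k_0,\dots,k$ all pass, with $k<N$, and that $m'$ of them are productive. Since $\|v_{k+1}\|>\ve$,
\[
k+1\le k_0+2m'+\log_2(\|v_{k_0}\|/\ve).
\]
Hence the condition $4m\ge k+1$ holds once $2m'\ge k_0+\log_2(\|v_{k_0}\|/\ve)$. From then on, each productive step of kind (B) multiplies $\delta$ by at least $1+2^{-10}$. So there are at most $CM$ such steps. Finally, at most $k_0+1$ steps have index at most $k_0$.

\emph{Step 2: the last increase of $\delta$.} If $\delta$ is never increased in $[k_0,N)$, let $k_1=k_0$. Otherwise take the last step that increases it, and let $k_1\ge k_0$ be the start of the maximal run of consecutive passed steps in $[k_0,N)$ that contains this step. The condition $4m\ge k+1$ and Step 1 give $k_1\le CM$.

We also have $\log_2(\|v_{k_1}\|/\ve)\le CM$. This is clear if $k_1=k_0$. Otherwise $k_1$ is the first regular index after a failed step $k\ge k_0$. Then $\|v_{k_1}\|\le200K^2\|v_k\|$, where $K\le LV/\ve^2$ and $\|v_k\|^2=p_k/\lambda_k\le LV$.

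\emph{Step 3: failures after $k_1$.} Let $J$ be the set of failed steps in $[k_1,N)$, and let $K_j$ be the number in Lemma~\ref{lem:return} for $j\in J$. The allowance $\delta$ is not increased between these steps, so each $p_j$ is at most half of the previous one. By \eqref{basic},
\[
K_j=L\lambda_j+L\,l(x_j)\lambda_j^2\le\frac{Lp_j}{\ve^2}+\frac{L\mu\lambda_j}{\ve},
\qquad
\lambda_j\le\min\Big\{\frac{p_j}{\ve^2},\ \frac{D_{k_0}^2}{p_j}\Big\}.
\]
Use the first bound on $\lambda_j$ when $p_j\le\ve D_{k_0}$, and the second otherwise. The two geometric sums give $\sum_J\lambda_j\le4D_{k_0}/\ve$. Also $\sum_Jp_j\le V$ by Proposition~\ref{prop}. Therefore
\[
\sum_{j\in J}K_j\le\frac{L(V+4\mu D_{k_0})}{\ve^2}\le\frac{2LV}{\ve^2}.
\]
Since $K_j>1$, Lemma~\ref{lem:return} shows that the failed and nonregular steps in $[k_1,N)$ number at most $CM$.

\emph{Step 4: the remaining steps.} Follow $\|v\|$ along the regular indices from $k_1$ to $N$. It at most doubles at a productive step, grows by a factor of at most $200K_j^2$ across a failure, and at least halves at every other step. Since $\|v_N\|>\ve$, the number of steps of the last type is at most
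\[
CM+\sum_{j\in J}\log_2(200K_j^2)+\log_2(\|v_{k_1}\|/\ve)\le CM .
\]
Adding the four counts gives $N\le CM$.
\end{proof}

The next theorem needs only Assumption~\ref{ass}. In particular, the sublevel sets may be unbounded, as they are in matrix factorization.

\begin{theorem}\label{thm:global}
Either Algorithm~\ref{alg} stops at a stationary point, or it has infinitely many regular indices. In the second case, along these indices, $F(x_k)\le F_*+V_0$ and $\liminf\|v_k\|=0$, and every cluster point $\bar x$ satisfies $0\in\nabla f(\bar x)+\partial h(\bar x)$.
\end{theorem}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:return} and Proposition~\ref{prop}.

Suppose that $\|v_k\|>\ve$ for all regular $k\ge k_0$, where $k_0$ is regular. By Proposition~\ref{prop}, the distances between consecutive regular iterates from $k_0$ on sum to at most $8V_{k_0}/\ve$. So these iterates are bounded. Since $r$ is continuous and positive, $l(y)\le\mu/r(y)$, and $\nabla f$ is Lipschitz on bounded sets, the hypotheses of Theorem~\ref{thm:rate} hold for some $L$ and $\underline r$. That theorem gives a contradiction. Hence $\liminf\|v_k\|=0$.

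Now suppose that a cluster point $\bar x$ is not stationary. The graph of $\partial h$ is closed, so there are $\ve,\sigma>0$ such that $\|v_k\|>\ve$ whenever $x_k\in B(\bar x,2\sigma)$. The regular iterates therefore travel infinitely often from $B(\bar x,\sigma)$ to the complement of $B(\bar x,2\sigma)$. Stop each such passage at its first exit.

By Proposition~\ref{prop}, a move of length $s$ in a passage lowers $V$ by at least $\ve s/8$, except possibly when it is the last move and its step passes. That move lowers $V$ by at least $s^2/(4\lambda_k)\ge\ve^2s^2/(4V_0)$, because $\lambda_k\le\delta_k/\|v_k\|^2$. The lengths in a passage add up to at least $\sigma$. So every passage lowers $V$ by a fixed positive amount, which contradicts $V_k\ge0$.
\end{proof}

\subsection{The weakly convex and convex settings}

\begin{corollary}\label{cor}
Let $f$ be $l$-weakly convex, take $r\equiv D_0=D$, and put $V=\Delta+16\delta_0+12lD^2$. Let $L\ge l$ be positive and satisfy \eqref{local} for all $y$ with $F(y)\le F_*+V$. Then Algorithm~\ref{alg} finds an $\ve$-stationary point within
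\begin{equation}\label{wc}
C\Big(\frac{LV}{\ve^2}+\frac{V}{D\ve}+\log_+\frac{\|v_0\|}{\ve}+\log_+\frac{\ve^2}{L\delta_0}+1\Big)
\end{equation}
iterations. The first two terms are $\CO(L(\Delta+\delta_0)\ve^{-2})$ in each of the following cases:
\begin{itemize}
\item[(i)] $f$ is convex, $l=0$ and $D=\infty$;
\item[(ii)] $l>0$ is known, $D=\sqrt{\delta_0/l}$ and $\ve^2\le L\delta_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $k_0=0$ and $\mu=lD$. Case (i) is immediate. In case (ii), $V=\Delta+28\delta_0$ and $1/D\le\sqrt{L/\delta_0}\le L/\ve$.
\end{proof}

\begin{remark}
Let $h\equiv0$ and $f\in C^2$. Then \eqref{local} holds on $\{f\le F_*+V\}$ as soon as $\|\nabla^2f\|\le L$ on $\{f\le F_*+3V\}$. Indeed, the descent lemma along the negative gradient gives $\|\nabla f(y)\|^2\le2LV$. By a continuity argument, $f$ then stays below $F_*+(1+\sqrt2+\frac12)V<F_*+3V$ on every segment from $y$ of length at most $\sqrt{V/L}$. Thus \eqref{wc} does not depend on how large the upper curvature is above the level $F_*+3V$, even if the iterates go there.
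\end{remark}

\section{Lower bounds}\label{sec:low}

In this section $n=1$, $h\equiv0$ and $x_0=0$. A rule may depend on the target accuracy. A randomized rule also depends, measurably, on a random seed.

We first show that Assumption~\ref{ass}(iii) cannot simply be dropped. The construction is in the spirit of the examples in \cite{pb,vp}, but it applies to every rule, including those that use function values.

\begin{theorem}\label{thm:imp}
For every step size rule, possibly randomized, and every $\eta\in(0,1)$, there is a coercive $f\in C^\infty(\BR)$ such that, with probability at least $1-\eta$, we have $f'(x_k)=-1$ for all $k$.
\end{theorem}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. We choose intervals $I_i=[z_i,z_i+w_i]\subset(i,i+1)$ and set
\[
f_m(x)=-x+2\sum_{i=1}^m\chi\Big(\frac{x-z_i}{w_i}\Big),\qquad f=\lim_{m\to\infty}f_m .
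\]
The sum is locally finite, so $f$ is smooth. Also $f(x)\ge|x|-4$.

Together with the intervals we construct decreasing events $E_m$ on which the run on $f_m$ avoids $I_1,\dots,I_m$. Let $E_0$ be the sure event. On $E_m$ the run on $f_m$ is increasing, so the closure $Z$ of its set of iterates is countable. By Fubini's theorem, there is $z_{m+1}\in(m+1,m+2)$ such that $E_m\cap\{z_{m+1}\in Z\}$ has probability zero. Since $Z$ is closed, we can choose $w_{m+1}$ so small that $E_m\cap\{Z\cap I_{m+1}\ne\emptyset\}$ has probability at most $\eta2^{-m-1}$. Remove this event from $E_m$ to obtain $E_{m+1}$.

On $E_{m+1}$, the runs on $f_m$ and $f_{m+1}$ agree up to and including the first iterate that is at least $z_{m+1}$, if there is one. That iterate lies to the right of $I_{m+1}$, where $f_{m+1}'=-1$, and all later iterates move further right. So the run on $f_{m+1}$ avoids $I_1,\dots,I_{m+1}$.

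The event $\bigcap_mE_m$ has probability at least $1-\eta$. Every finite initial segment of the run on $f$ is also an initial segment of the run on $f_m$ for all large $m$. So on this event the run on $f$ avoids all the intervals.
\end{proof}

Backtracking converges on this $f$, because its sublevel sets are compact.

We next show that the terms $\Delta/(D\ve)$ and $lD^2$ in \eqref{wc} reflect a real trade-off. Given $\Delta,\ve>0$, consider the convex ramp
\[
\varphi(x)=-2\ve x+\frac{2\ve^2}{\Delta}[x-S]_+^2,\qquad S=\frac{\Delta}{4\ve}.
\]
It has initial gap $\Delta$ and smoothness constant $L=4\ve^2/\Delta$, so $L\Delta\ve^{-2}=4$. The proof below interpolates between iterates, as in \cite{cgt}.

\begin{theorem}\label{thm:trade}
Suppose that a deterministic step size rule finds an $\ve$-stationary point of $\varphi$ within $k$ steps, and let $l\ge64k\ve^2/\Delta$. Then there is a function $f$ with $l$-Lipschitz derivative and $f(0)-\inf f\le\Delta$ on which the rule needs more than
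\[
\frac{l^2\Delta^2}{512\,k^2\ve^4}
\]
steps to find an $\ve$-stationary point.
\end{theorem}

\begin{proof}
On $\varphi$ the iterates must pass $S$ within $k$ steps. Hence there is $j$ with $x_0<\dots<x_j\le S$ and $x_{j+1}-x_j\ge S/k\ge16\ve/l$. Let $f=\varphi$ on $(-\infty,x_j]$, and put $m=\lfloor l^2S^2/(32k^2\ve^2)\rfloor$.

For $i=j,\dots,j+m$ in turn, the rule determines $x_{i+1}>x_i$ from the part of $f$ already defined. We extend $f$ by
\[
f'(x)=-2\ve+l\min\{x-x_i,\ x_{i+1}-x\},\qquad x\in[x_i,x_{i+1}].
\]
Beyond $x_{j+m+1}$ we let $f'(x)=-2\ve+l(x-x_{j+m+1})$. Then $f'$ is $l$-Lipschitz and equals $-2\ve$ at $x_0,\dots,x_{j+m+1}$. Since $m+1>l^2\Delta^2/(512k^2\ve^4)$, it only remains to bound $\inf f$.

On each of the new pieces, the negative part of $f'$ has integral at most $4\ve^2/l$. On the first piece, of length $s\ge S/k\ge16\ve/l$, the function rises by
\[
ls^2/4-2\ve s\ \ge\ ls^2/8\ \ge\ 4m\ve^2/l .
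\]
So $f(x_i)\ge f(x_j)\ge-\Delta/2$ for $j\le i\le j+m+1$. It follows that $f\ge-\Delta/2-4\ve^2/l\ge-\Delta$ everywhere.
\end{proof}

\begin{remark}\label{rem:tight}
Theorem~\ref{thm:trade} has two consequences.

First, no deterministic rule has the guarantee of backtracking for all $L$ at once. A bound of $\CO(L\Delta\ve^{-2})$ plus polylogarithmic terms would give $k=\operatorname{polylog}(1/\ve)$ on the ramp. With $l=\Delta=1$, the same rule would then need $\ve^{-4}/\operatorname{polylog}(1/\ve)$ steps on a $1$-smooth function, a contradiction for small $\ve$.

Second, the trade-off is attained. Take $\delta_0=\Delta$ and $D=\Delta/(k\ve)$ in Corollary~\ref{cor}. AnchorPG then needs $\CO(k)$ steps on $\varphi$. Simultaneously for all $l\ge64k\ve^2/\Delta$, it needs
\[
\CO\Big(\frac{l\Delta}{\ve^2}+\frac{l^2\Delta^2}{k^2\ve^4}\Big)
\]
steps on every $l$-smooth function with gap at most $\Delta$. The second term matches Theorem~\ref{thm:trade}. The first is the dimension-free lower bound for all first-order methods on this class \cite{cdhs}.
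\end{remark}

\section{Conclusions}\label{sec:con}

Without convexity, local smoothness is not enough for any step size rule. It becomes enough once the lower curvature obeys a prescribed growth bound, because gradient steps alone can then undo an overshoot of length $d$, at a cost of order $ld^2$ in the objective. This gives a method for \eqref{problem} with dynamic step size growth and with the local constants of a line search.

Some questions remain. Theorem~\ref{thm:trade} covers deterministic rules only, and it matches \eqref{wc} only when $l$ is of the order of $L$. For $l\ll L$ we do not claim optimality, and accelerated methods outside the class \eqref{pg} are faster \cite{loz}. We have not optimized the constants in Algorithm~\ref{alg} or tested it numerically.

\end{document}
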